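# The exact convergence curve of Gibbs samplers for high-dimensional Bayesian regression with Half-$t$ shrinkage priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the blocked Gibbs sampler for linear regression with Horseshoe and Half-$t(\nu)$ priors, $1\le\nu\le2$, with a half-Cauchy global scale and unknown noise variance. The design is Gaussian with $p\ge n$ covariates, the number $s$ of signals is fixed, and the chain starts with the signals active. We prove that the total variation distance to the posterior after $t\le p$ iterations is
$$1-\Big(\frac{\log t}{\log p}\Big)^{(1+\nu s)/2}+o(1).$$
The chain is slow to visit null covariates that are correlated with the noise by chance. We identify its law at time $t$, and show that it underestimates the global scale by the factor $\sqrt{\log t/\log p}$. Convergence diagnostics based on lagged chains can miss this effect. With the optimal coupling they report the same curve with $p$ replaced by the lag, and so declare convergence too early. Finally, we prove that a collapsed update of the local scales reduces the number of iterations to a power of $\log p$, at the same order of matrix operations per iteration.

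## 1 Introduction

### 1.1 Run lengths in high dimensions

Regressions with continuous shrinkage priors are now fitted with around $10^5$ covariates. One iteration of the standard Gibbs sampler costs $O(n^2p)$ operations (Bhattacharya, Chakraborty and Mallick, 2016; Johndrow et al., 2020). Much less is known about how many iterations are needed. This sampler and its relatives are geometrically ergodic (Johndrow et al., 2020; Biswas et al., 2022; Bhattacharya, Khare and Pal, 2022; Hamura, 2025), but those results do not determine the dependence on dimension. Polynomial mixing bounds are available for point-mass priors (Yang et al., 2016) and for the Bayesian lasso (Lee and Zhang, 2024).

The empirical evidence points in two directions. Using coupled lagged chains, Biswas et al. (2022) estimated that fewer than 1000 iterations suffice on a genetic dataset with $p\approx10^5$. On the other hand, the global scale is often reported to mix poorly (Scott, 2010; Chin et al., 2026). Biswas et al. asked for a theory of how convergence depends on the data and on the prior. Their method estimates an upper bound on the curve $t\mapsto\mathrm{TV}(\pi_t,\pi)$, where $\pi_t$ is the law of the chain at time $t$ and $\pi$ is the posterior. We compute the limit of this curve in the data model used for their simulations.

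### 1.2 Regression with Half-$t(\nu)$ priors

Let $X$ be an $n\times p$ matrix with columns $X_j$. The model is
$$y\mid\beta,\sigma\sim\mathcal N(X\beta,\sigma^2I_n),\qquad \beta_j=\sigma\tau u_j,\qquad u_j\mid\lambda_j\sim\mathcal N(0,\lambda_j^2),$$
with independent priors $\tau\sim\mathrm{Cauchy}_+(0,1)$, $\sigma^2\sim\mathrm{InvGamma}(a_\sigma/2,b_\sigma/2)$ and $\lambda_j\sim t_+(\nu)$. The last has density $\pi_\lambda(\lambda)\propto(1+\lambda^2/\nu)^{-(1+\nu)/2}$, and $\nu=1$ gives the Horseshoe (Carvalho et al., 2010). Biswas et al. (2022) work with the precisions $\xi=\tau^{-2}$ and $\eta_j=\lambda_j^{-2}$. Integrating out $(\sigma,\beta)$ gives the marginal likelihood
$$|M|^{-1/2}\,(b_\sigma+y^TM^{-1}y)^{-(n+a_\sigma)/2},\qquad M=I_n+\tau^2\sum_{j}\lambda_j^2X_jX_j^T. \tag{1}$$

All results are stated under the following assumption.

**Assumption.** The entries of $X$ are independent $\mathcal N(0,1)$, and $y\mid X\sim\mathcal N(X_S\beta^*,\sigma_*^2I_n)$ with $S=\{1,\dots,s\}$. The quantities $s\ge0$, $\beta_j^*\ne0$, $\sigma_*,a_\sigma,b_\sigma>0$ and $\nu\in[1,2]$ are fixed. Limits are taken as $p\to\infty$, with $n\le p$ and $n/(\log p)^k\to\infty$ for every $k$.

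This covers $p=n^a$ for any $a\ge1$, and also superpolynomial $p$. The range $\nu\in[1,2]$ is the one that Biswas et al. (2022) recommend. We write
$$\ell=\log p,\qquad J=\{s+1,\dots,p\},\qquad \alpha=\frac{1+\nu s}{2}.$$
Limits of data-dependent quantities hold in probability. "With high probability" also refers to the data.

### 1.3 Our contribution

Our main result (Section 2) gives the limit of $\mathrm{TV}(\pi_t,\pi)$, uniformly in $t$. It holds for the exact Gibbs sampler and for the slice and Metropolis versions used in practice, and no prior is truncated. To our knowledge, matching upper and lower bounds were not previously available for these samplers in high dimensions. At time $p^\theta$ the chain is close to the posterior conditioned on an explicit event. The probability of that event tends to $\theta^\alpha$.

Section 3 draws two consequences. Lagged couplings can give a false certificate of convergence for this sampler, even when the lag passes the recommended check. Updating the local scales with $(\sigma,\beta)$ integrated out removes the slowdown.

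Several ingredients come from earlier work. The likelihood cost of a large global scale at null coordinates was studied for orthogonal designs by van der Pas et al. (2017) and Wakayama (2026). Wakayama explains this cost by large observations that the prior expects and the data lack. We need its exact constant, with the unvisited covariates also counted as missing. Dependence on a ratio of logarithms of times is known in physics for the critical case of Bouchaud's trap model (Bouchaud, 1992; Bertin and Bouchaud, 2002), although we use no result on that model. Our upper bound uses a local Poincaré inequality with a small defect. Related tools appear in Atchadé (2021), Andrieu et al. (2022) and Liu et al. (2024).

## 2 Convergence of the blocked Gibbs sampler

### 2.1 The sampler and its initialization

Let $\chi$ denote a chi variable with $1+\nu$ degrees of freedom, and put $\psi(\lambda)=(1+\nu/\lambda^2)^{-(1+\nu)/2}$. The full conditional density of $\lambda_j$ is proportional to $\psi$ times the density of $|u_j|/\chi$. One iteration of the sampler of Johndrow et al. (2020) and Biswas et al. (2022) has three steps.

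1. Update the $\lambda_j$ independently given $u_j=\beta_j/(\sigma\tau)$, either exactly or by a slice step. The slice step draws $U_j\sim\mathrm{Uniform}(0,\psi(\lambda_j))$, and then draws $\lambda_j'$ from the law of $|u_j|/\chi$ conditioned on $\psi(\lambda_j')>U_j$.
2. Update $\tau$ given $\lambda$ using (1), either exactly or by a Gaussian random walk Metropolis step on $\log\tau$ with fixed step size.
3. Draw $(\sigma,\beta)$ exactly given $(\tau,\lambda)$.

Our results hold for all four variants. Unless stated otherwise, the chain starts from the prior conditioned on
$$\sqrt n\,p^{1/\nu}\tau\in[1,2],\qquad \tau\lambda_j\in[1,2]\quad(j\in S). \tag{2}$$
This is a favorable start, since the signals are active and the global scale has nearly the right order. It can be computed from the data, because $S=\{j:|X_j^Ty|>\ell\|y\|\}$ with high probability. If $s=0$ and Step 2 is exact, the conditioning has no effect on $\pi_t$ for $t\ge1$. In that case the results apply to the plain prior start.

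### 2.2 The convergence curve

Let $\hat\beta$ be the least squares estimate on $X_S$, and write $y-X_S\hat\beta=\sqrt n\,\hat\sigma e$ with $\|e\|=1$. The *score* of a null covariate $j\in J$ is $\zeta_j=X_j^Te$. Given $(X_S,y)$, the scores are independent $\mathcal N(0,1)$. For $\theta\in(0,1]$ define
$$J_\theta=\{j\in J:\zeta_j^2>2\theta\ell\},\qquad B_\theta=\{\lambda_j\le K\text{ for all }j\in J_\theta\},\qquad K=(p/\ell^{10})^{1/\nu}.$$
Under the posterior, a null covariate with $\lambda_j\le K$ has almost no effect on the fit. So $B_\theta$ says that none of the roughly $p^{1-\theta}$ null covariates with the largest scores is active. Let $\kappa=\lim_{r\to\infty}r^\nu\,\mathbb P(|u_j|>r)\in(0,\infty)$ be the prior tail constant.

**Theorem 2.1.** *For the sampler of Section 2.1, started from (2), the following hold.*

*(a)*
$$\sup_{t\ge1}\ \Big|\,\mathrm{TV}(\pi_t,\pi)-\max\Big\{0,\ 1-\Big(\frac{\log t}{\log p}\Big)^{\alpha}\Big\}\Big|\ \to\ 0 .$$

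*(b) If $\log t/\log p\to\theta\in(0,1)$, then $\mathrm{TV}\big(\pi_t,\pi(\cdot\mid B_\theta)\big)\to0$.*

*(c) For such $t$, the law under $\pi_t$ of*
$$\kappa p\,\Big(\frac{n\tau^2}{2\log t}\Big)^{\nu/2}$$
*converges in total variation to $\mathrm{Gamma}(s+1/\nu,1)$. The same limit holds under $\pi$ with $\log p$ in place of $\log t$. The laws of $(\sigma,\beta_S)$ under $\pi_t$ and $\pi$ are at total variation distance $o(1)$.*

By (a), reaching distance $\delta\in(0,1)$ takes
$$p^{\,(1-\delta)^{2/(1+\nu s)}+o(1)}$$
iterations. The exponent depends on $\delta$, so there is no cutoff. After $\sqrt p$ iterations the limiting distance is about $0.29$ for pure noise, and it is $7/8$ for the Horseshoe with five signals. By (c), the draws of $\tau$ are too small by the factor $\sqrt{\log t/\log p}$. The marginal laws of the signal coefficients and of $\sigma$ show no sign of this error.

When signals are present, the plain prior start has a further delay, because the chain must first find them.

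**Proposition 2.2.** *Let $s\ge1$, fix $\delta\in(0,1)$, and start the sampler from the unconditioned prior. If $1\le t\le p^{1-\delta}n^{-1-\nu/2}$, then $\mathrm{TV}(\pi_t,\pi)\to1$.*

### 2.3 Why the curve has this form

Theorem 2.1 rests on three propositions, proved in the appendices. Reparameterize the global scale by
$$\rho=\sqrt n\,\tau,\qquad x=\kappa p\,\big(\rho/\sqrt{2\ell}\big)^\nu ,$$
and set
$$W=\{\rho\ge p^{-1/\nu},\ x\le\sqrt{\log\ell}\},\qquad G_\theta=B_\theta\cap W.$$

**Proposition 2.3** (Posterior mass). *Fix $\theta\in(0,1]$. Both $\pi(B_\theta)$ and $\pi(G_\theta)$ converge to $\theta^\alpha$. Under $\pi(\cdot\mid B_\theta)$, the law of $x\theta^{-\nu/2}$ converges in total variation to $\mathrm{Gamma}(s+1/\nu,1)$.*

The exponent has a short explanation. Given $\tau$, the model expects about $x\theta^{-\nu/2}$ active null covariates with scores beyond $\sqrt{2\theta\ell}$. On $B_\theta$ there are none, which costs the Poisson probability $\exp(-x\theta^{-\nu/2})$. Each signal contributes a factor $x$, and the prior on $\tau$ contributes $x^{1/\nu-1}$. The integral over $x$ is then proportional to $\theta^\alpha$.

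**Proposition 2.4** (Escape). *Fix $\theta\in(0,1)$. With high probability, the stationary chain moves from $B_\theta$ to its complement in a given iteration with probability at most $\ell^{12}p^{-\theta}$.*

For the matching upper bound, consider the Markov chain $(\tau^{(t)},\lambda^{(t)})_{t\ge1}$. It alternates two kernels. The kernel $R$ consists of Step 3 followed by Step 1, and the kernel $Q$ is Step 2. Both are reversible for the posterior of $(\tau,\lambda)$, which we also call $\pi$. Write $\mathcal E_P(f)=\langle f,(I-P)f\rangle$ for the Dirichlet form of a kernel $P$ in $L^2(\pi)$.

**Proposition 2.5** (Local equilibration). *Fix $\theta\in(0,1)$. There are $c>0$ and $C=C(s)$ such that, with high probability, every bounded $f(\tau,\lambda)$ satisfies*
$$\inf_{a\in\mathbb R}\int_{G_\theta}(f-a)^2\,d\pi\ \le\ \ell^Cp^\theta\,\{\mathcal E_Q(f)+\mathcal E_R(f)\}+e^{-c\ell^2}\|f\|_\infty^2 .$$

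Informally, each null covariate becomes active at rate about $1/p$, and then stays active for about $e^{\zeta_j^2/2}$ iterations. By time $p^\theta$ the chain has equilibrated the covariates with $\zeta_j^2<2\theta\ell$, and has not visited any of the others.

## 3 Consequences for diagnostics and algorithm design

### 3.1 Lagged couplings

Take two copies $(C_t)$ and $(\tilde C_t)$ of the chain and a lag $L$. Couple them so that $C_{t+L}=\tilde C_t$ for all $t\ge T$, where $T$ is a random time. Biswas et al. (2019) bound $\mathrm{TV}(\pi_t,\pi)$ by the expectation of
$$\hat D_t=\max\{0,\lceil(T-t)/L\rceil\},$$
and estimate this expectation from independent replicates. They suggest increasing $L$ until the estimate at $t=0$ is close to one.

A *maximal* coupling satisfies $\mathbb P(T>t)=\mathrm{TV}(\pi_{t+L},\pi_t)$ for all $t$. It exists by Goldstein (1979), and it gives the smallest possible bound.

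**Corollary 3.1.** *Let $L=\lceil p^\gamma\rceil$ with $\gamma\in(0,1)$, and start both chains from (2).*

*(a) Under a maximal coupling, $\mathbb P(\hat D_0=1,\ \hat D_L=0)\to1$, although $\mathrm{TV}(\pi_L,\pi)\to1-\gamma^\alpha$. For $t=\lceil p^\theta\rceil$ with $0<\theta<\gamma$, the law of $\hat D_t$ converges to a Bernoulli law with mean $1-(\theta/\gamma)^\alpha$.*

*(b) Fix $\delta\in(0,1)$. With high probability, every coupling has $\mathbb E[\hat D_t^2]\ge p^{1-\delta}/L$ for all $t\le p^{1-\delta}$.*

Thus, with a maximal coupling and any fixed number of replicates, every such lag passes the check at $t=0$. Up to binomial sampling error, the reported curve is $1-(\log t/\log L)^\alpha$. The inequality $\mathrm{TV}(\pi_t,\pi)\le\mathbb E[\hat D_t]$ remains true, but it relies on rare long runs that the replicates do not contain.

Biswas et al. (2019, Section 2.2.2) observed a failure of this kind on a bimodal example. Brown (2026) proves failures of other diagnostics for independence samplers. Here the failure occurs for a standard sampler on typical sparse regression data.

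### 3.2 A collapsed update of the local scales

The slowdown comes from conditioning on $\beta_j$ when $\lambda_j$ is updated. Consider replacing Step 1 with the following step.

**Step 1\*.** Repeat a $\mathrm{Poisson}(p)$ number of times: choose $j$ uniformly, and draw $\lambda_j$ from its posterior given $(\tau,\lambda_{-j})$, with $(\sigma,\beta)$ integrated out.

This is the analogue of the collapsed indicator update for point-mass priors (George and McCulloch, 1997). Put $M_j=M-\tau^2\lambda_j^2X_jX_j^T$. As a function of $\lambda_j$, expression (1) is determined up to a constant by the three scalars $X_j^TM_j^{-1}X_j$, $X_j^TM_j^{-1}y$ and $y^TM_j^{-1}y$. The Sherman–Morrison formula gives these scalars and updates $M^{-1}$ in $O(n^2)$ operations. On average, an iteration therefore needs $O(n^2p)$ operations and $p$ draws from explicit univariate densities.

**Theorem 3.2.** *Let $\pi_t^*$ be the law at time $t$ of the sampler with Step 1\*, started from (2). There is $C=C(s)$ such that $\mathrm{TV}(\pi_t^*,\pi)\to0$ whenever $t\ge(\log p)^C$.*

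## 4 Discussion

The blocked sampler needs a power of $p$ iterations to reach any fixed accuracy, even when the signals are easy to find. The bias is visible in the global scale, but its cause lies in the local scales. Sampling $\tau$ exactly leaves the limiting curve unchanged, whereas collapsing the update of $\lambda$ gives polylogarithmic mixing.

The results have limitations, which suggest three questions.

1. *Other designs and growing sparsity.* We treat independent Gaussian covariates and fixed $s$, and we give no rate for the $o(1)$ terms. The theorems therefore do not decide whether a particular run on genetic data has converged.
2. *Implementable couplings.* A maximal coupling is in general not implementable. Corollary 3.1(b) applies to the couplings of Biswas et al. (2022), but we have not proved the analogue of part (a) for them.
3. *Finding the signals.* Proposition 2.2 is only a lower bound. It weakens as $\nu$ grows, which agrees with the advantage of $\nu>1$ that Biswas et al. observed from prior starts. The exact curve for that start remains open when $s\ge1$.

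## Appendix A. Features of the target

Appendix A approximates the posterior and proves Proposition 2.3. Appendix B proves the results on the dynamics.

Throughout, $p$ is large. Constants $c,C>0$ may depend on the fixed parameters and on $\theta$, but exponents of $\ell$ depend only on $s$. A quantity is *negligible* if it is at most $e^{-c\ell^2}$, and $\varepsilon$ denotes such a quantity. It stays negligible when multiplied by a power of $p$. By Markov's inequality, a nonnegative statistic with negligible mean is negligible with high probability.

As $\lambda\to\infty$, $\lambda^{1+\nu}\pi_\lambda(\lambda)$ increases to a positive limit. Hence the prior density of $u_j$ is bounded by, and asymptotic to, a multiple of $|u|^{-1-\nu}$. Put $\rho_+=(\ell^5/p)^{1/\nu}$. For one pair $(\lambda,u)$ drawn from the prior,
$$\rho_+K\le\ell^{-5/2},\qquad \mathbb P(\lambda>K)\le\frac{C\ell^{10}}p,\qquad \delta_p:=\mathbb E\min(1,\rho_+^2\lambda^2)+\mathbb E\min(1,\rho_+^2u^2)\le\frac{C\ell^6}p. \tag{3}$$

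Let $\mathcal D$ be the set of data for which
$$\max_{j\in J}|\zeta_j|\le\sqrt{2\ell},\qquad \|\hat\beta-\beta^*\|+|\hat\sigma-\sigma_*|\le\ell/\sqrt n,\qquad \tfrac12I\preceq X_S^TX_S/n\preceq2I .$$
With high probability $\mathcal D$ holds, $\max_j\|X_j\|+\|y\|\le C\sqrt n$, and
$$\sum_{j\in J}e^{\zeta_j^2/2}\le p\ell,\qquad |J_\theta|\le\ell p^{1-\theta}. \tag{4}$$
Both bounds in (4) follow from Markov's inequality, the first after truncation at $\sqrt{2\ell}$. On $\mathcal D$, the set $B_1$ is the whole space.

### A.1 A reference law with conditionally independent coordinates

Put $b=(\rho u_j)_{j\in J}$ and use $(\rho,\lambda,b,\sigma,\beta_S)$ as coordinates. Let $\Psi$ be the posterior density of $(\sigma,\beta_S)$ in the regression on $X_S$ alone, with the given prior on $\sigma$ and a flat prior on $\beta_S$. For $j\in S$, put $d_j=\sqrt n|\beta_j^*|/\sigma_*$ and let $k_j(\cdot\mid\rho)$ be the density of $d_j/(\rho\chi)$. Let $\pi^0$ be the law with density proportional to
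$$F_0=\Psi(\sigma,\beta_S)\,\rho^{\nu s}\,\mathbb 1\{\rho\le\rho_+\}\prod_{j\in S}k_j(\lambda_j\mid\rho)\prod_{j\in J}e^{\zeta_jb_j-b_j^2/2}\,\mathcal N(b_j;0,\rho^2\lambda_j^2)\,\pi_\lambda(\lambda_j).$$
Integrating out $b_j$ gives the Bayes factor $\mathrm{BF}(\rho\lambda_j,\zeta_j)$, where
$$\mathrm{BF}(a,\zeta)=\frac{\mathcal N(\zeta;0,1+a^2)}{\mathcal N(\zeta;0,1)}=(1+a^2)^{-1/2}\exp\Big\{\frac{\zeta^2a^2}{2(1+a^2)}\Big\}.$$
Set $K_j=K$ for $j\in J_\theta$ and $K_j=\infty$ otherwise. Define
$$m_j(\rho)=\int_0^{K_j}\mathrm{BF}(\rho\lambda,\zeta_j)\,\pi_\lambda(\lambda)\,d\lambda,\qquad Z_\theta(\rho)=\mathbb 1\{\rho\le\rho_+\}\prod_{j\in J}m_j(\rho).$$
The $F_0$-mass of $B_\theta\cap\{\rho\in d\rho\}$ is $\rho^{\nu s}Z_\theta\,d\rho$. Up to a factor free of $\theta$, this equals $x^{s+1/\nu-1}Z_\theta\,dx$.

**Lemma A.1.** *For $\theta\in(0,1]$,*
$$\int_0^\infty x^{s+1/\nu-1}\,\big|Z_\theta-\exp(-x\theta^{-\nu/2})\big|\,dx\to0 .$$

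*Proof.* For fixed $\rho\le\rho_+$ the $m_j$ are i.i.d. We estimate their first two moments. Put $z=\sqrt{2\theta\ell}$.

*Mean.* Let $N\sim\mathcal N(0,1)$ be independent of a prior pair $(\lambda,u)$. Since $\mathrm{BF}$ is a likelihood ratio, $\mathbb Em_j=1-q$ with $q=\mathbb P(|N+\rho u|>z,\ \lambda>K)$. For fixed $\delta\in(0,1)$,
$$\mathbb P(|N|\le\delta z)\,\mathbb P\big(\rho|u|>(1+\delta)z,\ \lambda>K\big)\ \le\ q\ \le\ \mathbb P\big(\rho|u|>(1-\delta)z\big)+\mathbb P(|N|>\delta z)\,\mathbb P(\lambda>K).$$
The last term is $o(1/p)$ by (3). Dropping the condition $\lambda>K$ on the left changes that side by at most $\exp\{-z^2/(2\rho^2K^2)\}$. This is $o((\rho/z)^\nu)$ uniformly, because $z/(\rho K)\ge\ell^{5/2}$ and $K^\nu\le p$. Since $\kappa p(\rho/z)^\nu=x\theta^{-\nu/2}$, we obtain, uniformly in $\rho\le\rho_+$,
$$(1-o(1))\,x\theta^{-\nu/2}\ \le\ pq\ \le\ (1+o(1))\,x\theta^{-\nu/2}+o(1). \tag{5}$$

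*Variance.* The bound $\mathrm{BF}(a,\zeta)\ge1-\min(1,a^2)$ and (3) give
$$m_j\ge1-C\ell^{10}/p\ge1/2. \tag{6}$$
If $|\zeta_j|>z$, only values $\rho\lambda\le1/2$ enter $m_j$, and so $m_j-1\le\delta_p\,\zeta_j^2e^{\zeta_j^2/8}$.

If $|\zeta_j|\le z$, then $m_j=\mathbb E[e^{-h^2/2}\cosh(\zeta_jh)]$, where the expectation is over $h=\rho u$. For $|h|\le\max(1,|\zeta_j|/2)$, use $\cosh r-1\le\min(1,r^2)e^{|r|}$. For larger $|h|$, the density of $h$ is at most $C\rho^\nu(1+|\zeta_j|)^{-1-\nu}$. Therefore
$$m_j-1\le C\delta_p(1+\zeta_j^2)\,e^{3\zeta_j^2/8}+C\rho^\nu(1+|\zeta_j|)^{-1-\nu}e^{\zeta_j^2/2}.$$
Squaring these bounds and integrating against the normal density gives
$$p\operatorname{Var}(m_j)\le C\ell^{22}p^{-1}e^{z^2/4}+Cp\rho^{2\nu}z^{-3-2\nu}e^{z^2/2}\le p^{-1/3}+Cx^2p^{\theta-1}\ell^{-3/2}. \tag{7}$$

For fixed $x$, (5), (7) and independence show that $Z_\theta\to\exp(-x\theta^{-\nu/2})$ in $L^2$. By (5), $\mathbb EZ_\theta\le e^{-x/2}$ for all $x$. Dominated convergence shows that the expectation of the integral in the lemma tends to zero. ∎

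Comparing with the case $\theta=1$ shows that Proposition 2.3 holds with $\pi^0$ in place of $\pi$. Here we use that $W$, as a range of $x$, increases to $(0,\infty)$.

From now on write $\mu=\pi^0(\cdot\mid G_\theta)$ and $v=\log\rho$. Let $\mu_v$ be the conditional law of $\lambda$ given $v$ under $\mu$. It is a product measure.

**Lemma A.2.** *Fix $\theta\in(0,1)$. With high probability the following hold on $W$: $Z_\theta\le4$; the density of $v$ under $\mu$ lies in $[\ell^{-C},\ell^C]$; and $\mathrm{TV}(\mu_v,\mu_{v'})\le\ell^9|v-v'|$.*

*Proof.* We have $|\partial_{\log a}\log\mathrm{BF}(a,\zeta)|\le(1+\zeta^2)\min(1,a^2)$ and $\mathrm{BF}\le e^{\zeta^2/2}$. By (3), (4) and (6),
$$\sum_{j\in J}\int|\partial_v\log\mathrm{BF}(\rho\lambda_j,\zeta_j)|\,d\mu_v\ \le\ C\ell\,\delta_p\sum_{j\in J}e^{\zeta_j^2/2}\ \le\ C\ell^8 .$$
This bounds $|\partial_v\log Z_\theta|$. Twice this quantity bounds the $L^1$ norm of the $v$-derivative of the density of $\lambda_J$. For $j\in S$, the law of $\log\lambda_j$ is a fixed smooth law translated by $\log d_j-v$. The total variation bound follows.

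Take a grid of spacing $\ell^{-9}$ in $v$ covering $W$. It has at most $\ell^{10}$ points. By (7) and Chebyshev's inequality, $Z_\theta/\mathbb EZ_\theta\in[1/2,2]$ at all grid points with high probability. By (5), $\exp(-C\sqrt{\log\ell})\le\mathbb EZ_\theta\le1$ on $W$. The derivative bound then gives $1/\ell\le Z_\theta\le4$ throughout $W$. The density of $v$ is proportional to $x^{s+1/\nu}Z_\theta$, and $c/\ell\le x\le\ell$ on $W$. This gives the density bounds. ∎

### A.2 Comparison with the posterior

**Lemma A.3.** *With high probability there is a set $\mathcal A$ such that $\pi(\mathcal A^c)$ and $\pi^0(\mathcal A^c)$ are negligible, and $d\pi/d\pi^0=1+o(1)$ uniformly on $\mathcal A$.*

*Proof.* Put $w=X_Jb/\sqrt n$ and $r=(y-X_S\beta_S)/\sigma$. Let $\mathcal A$ be the set on which $\rho\le\rho_+$ and each of
$$\|b\|,\quad|\zeta^Tb|,\quad\|X_S^Tw\|,\quad\sqrt n\,\big|\|w\|^2-\|b\|^2\big|,\quad\sqrt n\,|\sigma-\sigma_*|,\quad\sqrt n\,\|\beta_S-\beta^*\|,\quad\max_{j\in S}\frac{d_j}{\rho\lambda_j}$$
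is at most $\ell^{10}$.

*Density ratio.* For $\rho\le\rho_+$, the ratio of the posterior density to $F_0$ is proportional to
$$\frac{\exp\{r^Tw-\zeta^Tb-(\|w\|^2-\|b\|^2)/2\}}{1+\rho^2/n}\ \prod_{j\in S}\frac{\psi(\lambda_j)}{\sigma}\exp\Big\{-\frac{n\beta_j^2/\sigma^2-d_j^2}{2\rho^2\lambda_j^2}\Big\}.$$
Moreover,
$$r^Tw=(\hat\sigma/\sigma)\,\zeta^Tb-(\beta_S-\hat\beta)^TX_S^Tw/\sigma. \tag{8}$$
On $\mathcal D\cap\mathcal A$, every exponent is $O(\ell^{30}/\sqrt n)$, $\sigma\to\sigma_*$, and $\lambda_j\to\infty$ for $j\in S$. So the ratio is constant on $\mathcal A$ up to a factor $1+o(1)$. It remains to bound the two masses of $\mathcal A^c$.

*A property of the prior.* Put $a=(p/\ell^2)^{1/\nu}$. Outside an event of negligible prior probability,
$$\max_{j\in J}|u_j|\ge a,\qquad \|b\|^2\le\ell^4\max_{j\in J}b_j^2. \tag{9}$$
The first claim follows from the tail of $u_j$. For the second, $\sum_J\min(1,u_j^2/a^2)$ has mean $O(\ell^3)$ and independent terms in $[0,1]$. By Chernoff's bound it exceeds $\ell^4$ with negligible probability. When the first claim holds, this sum dominates $\|b\|^2/\max_Jb_j^2$.

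*Mass under $\pi$.* We use a change of measure in the manner of Schwartz (1965). Let $\bar{\mathbb P}$ be the joint law in which $X$ is Gaussian, the parameters follow the prior, and $y$ follows the model. We first show that $\bar{\mathbb P}(\mathcal D\cap\mathcal A^c)$ is negligible. The statements in the next two paragraphs hold on $\mathcal D$, outside events of negligible $\bar{\mathbb P}$-probability.

Given the parameters, $r\sim\mathcal N(0,\varsigma^2I_n)$ with $\varsigma^2=1+\|b\|^2/n$, independently of $X_S$. The projection $r_\perp$ of $r$ orthogonal to $X_S$ equals $\sqrt n(\hat\sigma/\sigma)e$. Hence $\hat\sigma/\sigma=\varsigma(1+O(\ell/\sqrt n))$. For $j\in J$, write
$$X_j=\frac{b_j}{\sqrt n\,\varsigma^2}\,r+X_j',$$
where $X_j'$ is independent of $(r,X_S)$ and has independent centered normal entries of variance at most one. Taking the inner product with $e$ gives $|\zeta_j|\ge|b_j|/(2\varsigma)-\ell$. So $\max_J|b_j|\le4\ell\varsigma$. By (9), $\|b\|^2\le16\ell^6(1+\|b\|^2/n)$, and therefore $\|b\|^2\le32\ell^6$. Also $\rho a\le8\ell$, which gives $\rho\le\rho_+$.

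It follows that $|\sigma-\sigma_*|=O(\ell/\sqrt n)$ and $\hat\beta-\beta_S=\sigma(X_S^TX_S)^{-1}X_S^Tr=O(\ell/\sqrt n)$. Given the parameters, $w\sim\mathcal N(0,\|b\|^2I_n/n)$ is independent of $X_S$ and of the standard normal vector $r-w$. Gaussian and chi-square tail bounds give
$$\sqrt n\,\big|\|w\|^2-\|b\|^2\big|=O(\ell^7),\qquad\|X_S^Tw\|=O(\ell^4),\qquad|r^Tw|=O(\ell^6).$$
By (8), $|\zeta^Tb|=O(\ell^6)$. Finally, $\sqrt n\beta_j/(\sigma\rho\lambda_j)$ is standard normal, so $d_j/(\rho\lambda_j)\le2\ell$ for $j\in S$. Thus $\bar{\mathbb P}(\mathcal D\cap\mathcal A^c)$ is negligible.

Let $\Lambda$ be the ratio of the prior predictive density of $y$ to its true density. The set
$$\{|\sigma-\sigma_*|+\|\beta_S-\beta^*\|+\|b\|_1\le n^{-2}\}$$
has prior probability at least $p^{-C}$. To see this, take $\tau\in[p^{-10},2p^{-10}]$. Then $\|b\|_1\le p^{-3}$ with probability tending to one, and the density of $\beta_j$ near $\beta_j^*$ is at least $c\tau^\nu$. With high probability the likelihood ratio is bounded below on this set, so $\Lambda\ge p^{-C}$. Under the true law of the data,
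$$\mathbb E\big[\mathbb 1_{\mathcal D}\,\Lambda\,\pi(\mathcal A^c)\big]=\bar{\mathbb P}(\mathcal D\cap\mathcal A^c).$$
Hence $\pi(\mathcal A^c)$ is negligible with high probability.

*Mass under $\pi^0$.* Fix $(X_S,y)$ and average $\mathbb 1_{\mathcal D}\int_{\mathcal A^c}F_0$ over $X_J$. The factor $e^{\zeta_jb_j-b_j^2/2}$ shifts the mean of $X_j$ to $b_je$. So, for each $\rho\le\rho_+$, we must bound the probability of $\mathcal D\cap\mathcal A^c$ in the following experiment. The vector $b$ follows the prior, and $X_j=X_j^0+b_je$ with $X_j^0$ standard normal. Independently, $(\sigma,\beta_S)\sim\Psi$ and $\lambda_j\sim k_j$ for $j\in S$.

Again discard negligible events. On $\mathcal D$ we have $\max_J|b_j|\le2\ell$, so $\|b\|^2\le4\ell^6$ by (9). Now $w=X_J^0b/\sqrt n+\|b\|^2e/\sqrt n$ and $X_S^Te=0$. The same tail bounds as before give the conditions on $\zeta^Tb$ and $w$. Under $\Psi$,
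$$\sigma^2\sim\mathrm{InvGamma}\Big(\frac{n-s+a_\sigma}2,\frac{n\hat\sigma^2+b_\sigma}2\Big),\qquad\beta_S\mid\sigma\sim\mathcal N\big(\hat\beta,\sigma^2(X_S^TX_S)^{-1}\big),$$
which gives the conditions on $(\sigma,\beta_S)$. The last condition holds because $d_j/(\rho\lambda_j)$ has the law of $\chi$. So $\int_{\mathcal A^c}F_0$ is negligible with high probability. By Lemma A.1, $\int F_0\ge p^{-C}$ with high probability. ∎

**Proof of Proposition 2.3.** The statement holds for $\pi^0$ by Lemma A.1, and $\mathrm{TV}(\pi,\pi^0)\to0$ by Lemma A.3. ∎

Since $\pi^0(G_\theta)\ge c$, Lemma A.3 also gives two inequalities between measures:
$$\pi\le2\pi^0+\mathsf e,\qquad\mu\le C\pi+\mathsf e. \tag{10}$$
Here $\mathsf e$ is an absolutely continuous measure of negligible mass. These inequalities pass to marginals. They also persist when further variables, such as the slice variables $U_j$, are generated by a common kernel.

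## Appendix B. Proofs for the dynamics

### B.1 Preliminary results

Both $R$ and $Q$ are positive semidefinite on $L^2(\pi)$. Let $Y=(\sigma,\beta)$ for the exact version of Step 1, and $Y=(\sigma,\beta,U)$ for the slice version. Then $R$ draws $Y$ given $(\tau,\lambda)$ and $\lambda$ given $(\tau,Y)$. Hence $\langle f,Rf\rangle=\|\mathbb E_\pi[f\mid\tau,Y]\|^2\ge0$ and
$$\mathcal E_R(f)=\mathbb E_\pi\big(f-\mathbb E_\pi[f\mid\tau,Y]\big)^2. \tag{11}$$
The exact version of $Q$ is an orthogonal projection. For the Metropolis version we follow Baxendale (2005). Write $\min\{\pi(v,\lambda),\pi(v',\lambda)\}=\int_0^\infty\mathbb 1\{\pi(v,\lambda)>r\}\mathbb 1\{\pi(v',\lambda)>r\}\,dr$. The Gaussian proposal density is a positive definite kernel, so accepted moves contribute a nonnegative amount to $\langle f,Qf\rangle$. Rejected moves do too.

**Lemma B.1.** *Let $Q,R$ be positive semidefinite $\pi$-reversible kernels. Suppose that for all bounded $f$,*
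$$\inf_a\int_G(f-a)^2d\pi\le t_0\{\mathcal E_Q(f)+\mathcal E_R(f)\}+\varepsilon\|f\|_\infty^2 .$$
*Let $f_0\le H$ be a probability density with respect to $\pi$ that vanishes outside $G$, and put $f_t=(QR)^{t-1}Qf_0$. Then*
$$\|f_t\|^2\le\frac1{\pi(G)}+\Big(\frac{t_0H^2}t+\varepsilon H^3\Big)^{1/2}.$$

*Proof.* Put $A=Q^{1/2}RQ^{1/2}$, $g=Q^{1/2}f_0$ and $\varphi=A^{t-1}g$. Then $0\preceq A\preceq I$, $\|g\|^2\le H$ and $f_t=Q^{1/2}\varphi$. First,
$$\|f_t\|^2\le\|\varphi\|^2\le\langle g,A^{t-1}g\rangle=\langle f_0,f_t\rangle .$$
Second, $\mathcal E_Q(f_t)\le\langle\varphi,(I-Q)\varphi\rangle$ and $\mathcal E_R(f_t)=\langle\varphi,(Q-A)\varphi\rangle$. Their sum is at most $\langle g,A^{2t-2}(I-A)g\rangle\le H/t$.

The function $f_0-\mathbb 1_G/\pi(G)$ has mean zero, vanishes outside $G$, and has squared norm at most $H$. For every constant $a$, the Cauchy–Schwarz inequality therefore gives
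$$\langle f_0,f_t\rangle\le\frac1{\pi(G)}\int_Gf_t\,d\pi+\Big(H\int_G(f_t-a)^2d\pi\Big)^{1/2}.$$
Apply the hypothesis to $f_t$, using $\|f_t\|_\infty\le H$ and $\int f_t\,d\pi=1$. ∎

For a random pair $(V,Y)$, let $\mathrm{gap}(V;Y)$ be the infimum of $\mathbb E\operatorname{Var}(f(V)\mid Y)/\operatorname{Var}f(V)$. It equals one minus the squared maximal correlation of $V$ and $Y$. For independent pairs, the gap of the joint pair is the minimum of the individual gaps (Witsenhausen, 1975).

**Lemma B.2.** *Let $V$ be real and log-concave with variance at most $C_1$. Suppose the law of $Y$ given $V=r$ is $C_1$-Lipschitz in $r$ for total variation. Then $\mathrm{gap}(V;Y)\ge c(C_1)>0$.*

*Proof.* This is the conductance argument of Lovász and Simonovits (1993). Let $m$ be the law of $V$, and let $P$ be the reversible kernel $V\to Y\to V'$. Its spectral gap is $\mathrm{gap}(V;Y)$. For a set $E$, put
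$$E_1=\{r\in E:P(r,E^c)<1/4\},\qquad E_2=\{r\notin E:P(r,E)<1/4\},$$
and let $E_3$ be the remainder. The sets $E_1$ and $E_2$ are at distance at least $1/(2C_1)$. A log-concave law on the line has Cheeger constant at least a universal multiple of its inverse standard deviation (Bobkov, 1999). So $m(E_3)\ge c\min\{m(E_1),m(E_2)\}$, and hence $m(E_3)\ge c'\min\{m(E),m(E^c)\}$. By reversibility, the stationary flow from $E$ to $E^c$ is at least $m(E_3)/8$. The conductance is thus bounded below, and Cheeger's inequality (Lawler and Sokal, 1988) bounds the gap. ∎

**Lemma B.3** (The initial law). *Fix $\theta\in(0,1)$ and start from (2). The law of $(\tau^{(0)},\lambda^{(1)})$ is within $o(1)$ in total variation of a law supported on $G_\theta$ whose density with respect to $\pi$ is at most $\ell^C$. The same holds for $(\tau^{(0)},\lambda^{(0)})$.*

*Proof.* We treat $\lambda=\lambda^{(1)}$. The same bounds hold directly for $\lambda^{(0)}$. The initial value of $\rho$ lies in $W$, and $v$ has a bounded density. Given $\rho$, the $\lambda_j$ are independent. Step 1 preserves the prior, so $\lambda_j\sim\pi_\lambda$ for $j\in J$.

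For $j\in S$, the event in (2) has prior probability at least $c\tau^\nu$ given $\tau$. So $a=\tau\lambda_j$ has density at most $Ca^{-1-\nu}$. Since $\psi$ is increasing, both versions of Step 1 give a draw stochastically larger than $|u_j|/\chi$. Hence $a$ is stochastically larger than $|N|/\chi$, with $N$ an independent standard normal. Therefore $a\in[(\log\ell)^{-1/4},\log\ell]$ with probability tending to one. Under $\mu_v$, the density of $a$ is a constant times $a^{-2-\nu}e^{-c/a^2}$. On the interval above, the ratio of the two densities is at most $\ell$.

By (3) and (4), $\lambda\in B_\theta$ with probability tending to one. On $B_\theta$, the ratio of the prior density of $\lambda_J$ to its density under $\mu_v$ is $Z_\theta/\Pi$, where $\Pi=\prod_J\mathrm{BF}(a_j,\zeta_j)$ and $a_j=\rho\lambda_j$. Averaging over both the scores and $\lambda_J$ gives $\mathbb E\Pi=1$ and
$$\mathbb E[-\log\Pi]=\frac12\sum_{j\in J}\mathbb E\Big[\log(1+a_j^2)-\frac{a_j^2}{1+a_j^2}\Big]\le\sum_{j\in J}\mathbb E\min\{a_j^4,\log(1+a_j^2)\}\le Cp\rho^\nu\le C .$$
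So $\mathbb E(-\log\Pi)_+\le C+1$, and $\Pi\ge1/\ell$ with probability tending to one.

By Lemma A.2, the initial density is thus at most $\ell^C\mu$ on a subset of $G_\theta$ with probability tending to one. By (10), the densities satisfy $\mu\le2C\pi$ outside a set of negligible $\mu$-mass. Remove that set too, and condition on what remains. ∎

### B.2 Escape and local equilibration

**Proof of Proposition 2.4.** Only Step 1 changes membership of $B_\theta$. An exit requires $\lambda_j\le K<\lambda_j'$ for some $j\in J_\theta$. By (10), it suffices to bound this event when Step 1 is applied to a draw from $\pi^0$.

Under $\pi^0$ and given $\rho$, (6) shows that $(\lambda_j,u_j)$ has density at most $2e^{\zeta_jb_j-b_j^2/2}$ with respect to the prior. This is always at most $2p$. By (3), it is at most $4$ when $|u_j|\le K\ell$. The event $\{\lambda_j\le K,\ |u_j|>K\ell\}$ has negligible prior probability. Since Step 1 preserves the prior,
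$$\mathbb P_{\pi^0}(\lambda_j\le K<\lambda_j')\le4\,\mathbb P(\lambda>K)+\varepsilon\le C\ell^{10}/p .$$
Sum over $j\in J_\theta$ and use (4). ∎

**Proof of Proposition 2.5.** Put $\mathcal V(f)=\mathbb E_\mu\operatorname{Var}_\mu(f\mid v)$. We prove the two inequalities
$$\inf_a\int_{G_\theta}(f-a)^2d\pi\le\ell^C\{\mathcal V(f)+\mathcal E_Q(f)\}+\varepsilon\|f\|_\infty^2, \tag{12}$$
$$\mathcal V(f)\le Cp^\theta\,\mathcal E_R(f)+\varepsilon\|f\|_\infty^2 . \tag{13}$$

*The global scale.* Let $\bar f(v)$ and $\mathcal V_v$ be the mean and variance of $f(v,\cdot)$ under $\mu_v$, and put $h=\ell^{-9}/2$. If $|v-v'|\le h$, then $\mu_v\wedge\mu_{v'}$ has mass at least $1/2$ by Lemma A.2. Hence
$$(\bar f(v)-\bar f(v'))^2\le6\Big\{\mathcal V_v+\mathcal V_{v'}+\int(f(v,\lambda)-f(v',\lambda))^2\,d(\mu_v\wedge\mu_{v'})\Big\}.$$
On an interval $I$ of length at least $h$, every function $g$ satisfies
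$$\iint_{I\times I}(g(v)-g(v'))^2\,dv\,dv'\le C(|I|/h)^3\iint_{I\times I,\ |v-v'|\le h}(g(v)-g(v'))^2\,dv\,dv' .$$
To see this, split $I$ into equal cells of length at most $h/2$, pick a uniform point in each cell, and apply Cauchy–Schwarz along the chain of cells.

Take $g=\bar f$, and let $I$ be the range of $v$ on $W$, which has length $O(\log\ell)$. The density bounds of Lemma A.2 give $\operatorname{Var}_\mu f\le\ell^C\{\mathcal V(f)+\Delta_\mu(f)\}$, where
$$\Delta_\mu(f)=\iiint_{|v-v'|\le1}(f(v,\lambda)-f(v',\lambda))^2\min\{\mu(v,\lambda),\mu(v',\lambda)\}\,d\lambda\,dv\,dv' .$$
By (10), $\Delta_\mu(f)\le C\Delta_\pi(f)+\varepsilon\|f\|_\infty^2$.

For the Metropolis update, $\Delta_\pi(f)\le C\mathcal E_Q(f)$ because the proposal density is bounded below on $[-1,1]$. For the exact update, subtracting $\mathbb E_\pi[f\mid\lambda]$ from both values of $f$ gives $\Delta_\pi(f)\le8\mathcal E_Q(f)$. By (10), the left side of (12) is at most $2\operatorname{Var}_\mu f+\varepsilon\|f\|_\infty^2$. This proves (12).

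*The local scales.* Fix $v$ and adjoin the slice variables. Under $\mu$, the following blocks are independent: $(\sigma,\beta_S)$; the pairs $(\lambda_j,U_j)$ for $j\in S$; and the triples $(\lambda_j,b_j,U_j)$ for $j\in J$. Since $\log\psi$ is Lipschitz in $\log\lambda$, the law of $U_j$ is Lipschitz in $\log\lambda_j$ for total variation.

For $j\in S$, $\log\lambda_j$ is a translate of $-\log\chi$, which is log-concave. Lemma B.2 gives $\mathrm{gap}(\lambda_j;U_j)\ge c$.

For $j\in J$, first replace $\zeta_j$ by zero while keeping $K_j$. Then $\log\lambda_j$ has density proportional to
$$e^r(1+e^{2r}/\nu)^{-(1+\nu)/2}(1+\rho^2e^{2r})^{-1/2}\,\mathbb 1\{e^r\le K_j\}.$$
This density is log-concave. It is at most twice the prior density, so its variance is bounded. Given $\lambda_j$, the variable $b_j$ is centered normal and independent of $U_j$, and its log standard deviation is $1$-Lipschitz in $\log\lambda_j$. Lemma B.2 gives $\mathrm{gap}(\lambda_j;(b_j,U_j))\ge c$.

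Now restore $\zeta_j$. This multiplies the joint density by $\omega e^{\zeta_jb_j}$, for a normalizing constant $\omega$. It does not change $\operatorname{Var}(g(\lambda_j)\mid b_j,U_j)$, which is even in $b_j$. Since $\cosh\ge1$, the expectation of this conditional variance is multiplied by at least $\omega$.

The marginal density of $\lambda_j$ is multiplied by $\omega\exp\{\zeta_j^2a^2/(2(1+a^2))\}$, with $a=\rho\lambda_j$. This factor is at most $\omega p^\theta$ if $j\notin J_\theta$. By (3), it is at most $2\omega$ if $j\in J_\theta$. So $\operatorname{Var}g(\lambda_j)$ is multiplied by at most $\omega p^\theta$, and
$$\mathrm{gap}(\lambda_j;(b_j,U_j))\ge cp^{-\theta}.$$

By tensorization, $\mathcal V(f)\le Cp^\theta\int(f-g)^2d\mu$ for every function $g$ of $(\tau,\sigma,\beta,U)$. Take $g=\mathbb E_\pi[f\mid\tau,Y]$, which is bounded by $\|f\|_\infty$. Then (10) and (11) give (13), for both versions of Step 1. ∎

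### B.3 Proofs of the main results

**Proof of Theorem 2.1.** Step 3 is exact, so it suffices to compare laws of $(\tau,\lambda)$. Suppose $\log t/\ell\to\theta\in(0,1)$, and fix $0<\theta_-<\theta<\theta_+<1$.

By Lemma B.3, at a cost of $o(1)$ in total variation we may assume that $(\tau^{(0)},\lambda^{(1)})$ has a density $f_0\le\ell^C$ supported on $G_{\theta_-}$. The density at time $t$ is then $f_t=(QR)^{t-1}Qf_0$. Lemma B.1 and Propositions 2.3 and 2.5 give
$$\|f_t\|^2\le\theta_-^{-\alpha}+o(1).$$
The chain starts in $B_{\theta_+}$ and its density never exceeds $\ell^C$. By Proposition 2.4, it leaves $B_{\theta_+}$ by time $t$ with probability at most $t\ell^Cp^{-\theta_+}=o(1)$. Therefore
$$\Big\|f_t-\frac{\mathbb 1_{B_{\theta_+}}}{\pi(B_{\theta_+})}\Big\|^2=\|f_t\|^2-\frac{2\int_{B_{\theta_+}}f_t\,d\pi-1}{\pi(B_{\theta_+})}\le\theta_-^{-\alpha}-\theta_+^{-\alpha}+o(1).$$
Since $B_\theta\subset B_{\theta_+}$, we also have
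$$\mathrm{TV}\big(\pi(\cdot\mid B_\theta),\pi(\cdot\mid B_{\theta_+})\big)=1-\frac{\pi(B_\theta)}{\pi(B_{\theta_+})}\to1-(\theta/\theta_+)^\alpha . \tag{14}$$
Letting $\theta_\pm\to\theta$ proves (b).

Consequently $\mathrm{TV}(\pi_t,\pi)=1-\pi(B_\theta)+o(1)\to1-\theta^\alpha$. The distance is nonincreasing in $t$, and the limit decreases continuously from one to zero on $[0,1]$. Convergence on finite grids of $\theta$ therefore gives the uniform statement (a).

The Gamma limits in (c) follow from (b) and Proposition 2.3. The last claim follows from (b) and Lemma A.3, because $(\sigma,\beta_S)$ is independent of $\lambda$ under $\pi^0$. ∎

**Proof of Proposition 2.2.** The pair $(\tau^{(0)},\lambda^{(1)})$ follows the prior. Condition it on $\{\tau\le p^2,\ \max_j\lambda_j\le p^2\}$, which has probability tending to one. Expression (1) is at least $e^{-Cn\ell}$ on this set, and at most $e^{Cn}$ everywhere. So the initial law is at most $e^{Cn\ell}\pi$, and $\pi$ is at most $e^{Cn\ell}$ times the prior. By stationarity of $\pi$, the law of $\lambda$ at every time is at most $e^{Cn\ell}$ times the prior.

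Put $m=n\ell^2$ and $\lambda_*=(p/m)^{1/\nu}$. Under the prior, at least $cm$ local scales exceed $\lambda_*$, except with probability $e^{-cm}$. The sum of $X_jX_j^T$ over these coordinates dominates $cmI_n$, except with probability $e^{-cm}$ over $X$. This is the standard bound on the smallest singular value of a Gaussian matrix. Since $m/(n\ell)\to\infty$, with probability tending to one
$$M\succeq c\tau^2\lambda_*^2m\,I_n \tag{15}$$
throughout the first $p$ iterations.

Given $(\tau,\lambda,\sigma)$, the variable $u_1/\lambda_1$ is normal with variance $1-k$, where $k=\tau^2\lambda_1^2X_1^TM^{-1}X_1$. Its squared mean is at most $k\,y^TM^{-1}y/\sigma^2$, whose expectation over $\sigma$ is at most $k(n+a_\sigma)$. Suppose that (15) holds and $\lambda_1\le K':=\lambda_*/\sqrt n$. Then $kn\le C/\ell^2$. With $q=\nu-\delta/2$ and $N$ standard normal, it follows that
$$\mathbb E[|u_1|^q\mid\tau,\lambda]\le(1+o(1))\,\lambda_1^q\,\mathbb E|N|^q .$$

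For any fixed $\delta'>0$, both versions of Step 1 satisfy
$$\mathbb E[(\lambda_1')^q\mid u_1,\lambda_1]\le(1+\delta')\,|u_1|^q\,\mathbb E\chi^{-q}+C .$$
For the exact update, this holds for large $|u_1|$ because $\psi\uparrow1$, and the left side is increasing in $|u_1|$. For the slice update, $\lambda_1'$ is $|u_1|/\chi$ conditioned to exceed $\psi^{-1}(U_1)$. If that event has probability at least $1/(1+\delta')$, the first term suffices. Otherwise $|u_1|/\psi^{-1}(U_1)$ is bounded, and the conditional moment is at most $C\psi^{-1}(U_1)^q$. This has bounded mean, because $1-\psi(\lambda)\le C\lambda^{-2}$ and $q<2$.

The product
$$\mathbb E|N|^q\,\mathbb E\chi^{-q}=\frac{\Gamma(\frac{1+q}2)\,\Gamma(\frac{1+\nu-q}2)}{\Gamma(\frac12)\,\Gamma(\frac{1+\nu}2)}$$
is strictly log-convex in $q$ and equals one at $q=0$ and $q=\nu$. It is therefore less than one. So $\lambda_1^q$ satisfies a geometric drift condition until (15) fails or $\lambda_1$ exceeds $K'$. Its initial mean is bounded. By Markov's inequality, $\lambda_1$ exceeds $K'$ by time $t$ with probability at most $Ct(K')^{-q}+o(1)$. This tends to zero, since $(K')^\nu=p/(n^{1+\nu/2}\ell^2)$ and $K'\le p$.

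On the set $\mathcal A$ of Lemma A.3, however, $\lambda_1\ge d_1/(\rho_+\ell^{10})>K'$, and $\pi(\mathcal A)\to1$. ∎

**Proof of Corollary 3.1.** (a) By Theorem 2.1(b), $\mathbb P(T>L)=\mathrm{TV}(\pi_{2L},\pi_L)\to0$. On $\{T\le L\}$ we have $\hat D_t=\mathbb 1\{T>t\}$ for all $t\ge0$. For $t=\lceil p^\theta\rceil$ with $\theta<\gamma$, Theorem 2.1(b) and (14) give
$$\mathbb P(T>t)=\mathrm{TV}(\pi_{t+L},\pi_t)\to1-(\theta/\gamma)^\alpha .$$
Letting $\theta\downarrow0$ shows that $\mathbb P(T>0)\to1$.

(b) Put $t'=\lceil p^{1-\delta/2}\rceil$. Since $\hat D_{t'}=\sum_{k\ge0}\mathbb 1\{T>t'+kL\}$, the coupling and triangle inequalities give $\mathbb E\hat D_{t'}\ge\mathrm{TV}(\pi_{t'},\pi_{t'+pL})$. By Theorem 2.1(a), this is at least some $c>0$ with high probability. If $\hat D_{t'}>0$, then $\hat D_t\ge\max\{\hat D_{t'},(t'-t)/L\}$. Hence $\mathbb E\hat D_t^2\ge c(t'-t)/L\ge p^{1-\delta}/L$. ∎

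**Proof of Theorem 3.2.** Let $P_j$ be conditional expectation given $(\tau,\lambda_{-j})$ under $\pi$, and put $\mathcal L=\sum_j(I-P_j)$. Step 1\* has kernel $R^*=e^{-\mathcal L}$, which is reversible and positive semidefinite.

Fix $\theta\in(0,1)$. Each $\mu_v$ is a product measure, and $P_jg$ does not depend on $\lambda_j$. The Efron–Stein inequality and (10) give, for bounded $g$,
$$\mathcal V(g)\le\sum_j\int(g-P_jg)^2d\mu\le C\langle g,\mathcal Lg\rangle+\varepsilon\|g\|_\infty^2 .$$
Take $g=R^*f$. For $r\ge0$, both $re^{-2r}$ and $(1-e^{-r})^2$ are at most $1-e^{-r}$. By the spectral theorem, both $\langle g,\mathcal Lg\rangle$ and $\|f-g\|^2$ are at most $\mathcal E_{R^*}(f)$. Hence
$$\mathcal V(f)\le2\mathcal V(g)+2\int(f-g)^2d\mu\le C\,\mathcal E_{R^*}(f)+\varepsilon\|f\|_\infty^2 .$$
Together with (12), this verifies the hypothesis of Lemma B.1 on $G_\theta$ with $t_0=\ell^C$.

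Apply that lemma with $(R^*,Q)$ in place of $(Q,R)$, and with the approximation to the law of $(\tau^{(0)},\lambda^{(0)})$ from Lemma B.3. The resulting $f_t$ is the density just before the $t$-th update of $\tau$, and that update cannot increase the distance to $\pi$. For $t\ge\ell^C$ with $C=C(s)$ large enough,
$$\|f_t-1\|^2=\|f_t\|^2-1\le\theta^{-\alpha}-1+o(1).$$
The exponent $C$ does not depend on $\theta$. Letting $\theta\uparrow1$ completes the proof. ∎
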